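# A Local Search Proof for Resource Constrained Scheduling with Large Resource Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit length tasks with start times are to be scheduled on $m$ processors without exceeding the bounds of $s$ resources. Each task needs at most one unit of each resource. Let $C$ be the optimal length of a fractional schedule and let $0<\epsilon\le1$ be rational. Suppose that $m\ge \frac{3(1+\epsilon)}{\epsilon^2}\ln(4C)$ and that all resource bounds are at least $\frac{3(1+\epsilon)}{\epsilon^2}\ln(4Cs)$. We show that a schedule of length at most $\lceil(1+\epsilon)C\rceil$ can be found in strongly polynomial time by moving one task at a time so as to decrease an explicit polynomial. This reproves, with the same constants, the main theorem of Srivastav and Stangier. The analysis rests on one telescoping sum and needs no linear programming algorithm, tail inequality or derandomization. We also give a short proof of their matching hardness result for every fixed $C\ge3$.

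## 1 Introduction

### Problem Definition and Complexity

An instance consists of

- tasks $1,\dots,n$ of unit length with integer start times $r_j\ge1$;
- $m$ identical processors;
- $s\ge1$ resources with rational bounds $b_1,\dots,b_s$;
- a rational requirement $R_i(j)\in[0,1]$ for each resource $i$ and task $j$.

Time slots are numbered from 1, so a start time of 0 is read as 1. We treat the processors as resource 0, with $R_0(j)=1$ and $b_0=m$.

**Definition 1.1** A *schedule* $\sigma$ gives each task $j$ an integer time $\sigma(j)\ge r_j$. Its *length* is $\max_j\sigma(j)$. Write $S_z$ for the set of tasks with time $z$. The schedule is *feasible* if $\sum_{j\in S_z}R_i(j)\le b_i$ for all $i$ and $z$.

A *fractional schedule* of integer length $L$ is an array $x_{jz}\ge0$, $1\le z\le L$, such that
$$\sum_z x_{jz}=1,\qquad x_{jz}=0\ \text{ for } z<r_j,\qquad \sum_jR_i(j)x_{jz}\le b_i .$$
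Let $C_{opt}$ and $C$ be the least lengths of a feasible and of a fractional schedule. Then $r_{\max}:=\max_j r_j\le C\le C_{opt}$. Computing $C_{opt}$ is NP-hard, and multidimensional bin packing is a special case.

### Previous Work

Srivastav and Stangier [SrSt95, Theorem 2.5] obtained length $\lceil(1+\epsilon)C\rceil$ for $1/\epsilon\in\mathbb N$ and logarithmically large bounds. Their proof has four stages. It finds a fractional optimum by solving linear programs, and stretches that solution to create slack. It then analyses randomized rounding with the Angluin–Valiant inequality, and finally invokes a derandomization theorem from a separate paper [SrSt96]. Strong polynomiality is derived for 0–1 requirements from the algorithm of Tardos [Ta86].

The last two stages can be presented together through Raghavan's pessimistic estimators [Ra88], but a fractional solution must still be computed and then rounded. Ahuja and Srivastav [AhSr02] gave conditions that depend on degree parameters of the instance. Recently Azar, Das and Sun [ADS26] treated small demands with arbitrary processing times and no start times. Their offline algorithm combines random placement with a repair step, and its guarantee holds in expectation and has an additive term. We know of no earlier proof of the theorem that avoids computing and rounding a fractional solution.

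Our proof draws on the following ideas.

- Young [Yo95] showed that a fractional optimum can often be confined to the analysis of an algorithm.
- Schmidt, Siegel and Srinivasan [SSS95] used elementary symmetric polynomials to detect that a sum is large. Lemma 2.3 is in substance their estimate, and we prove it here.
- Local search on a specially weighted auxiliary function is familiar from Filmus and Ward [FiWa12]. Accepting only moves with a fixed relative gain is a standard way to bound its running time [OPS04].
- The closest technique comes from congestion games. There, modified costs improve the total cost of local optima [SkRa20], and taxes computed from a relaxation make equilibria as good as randomized rounding [PaGa21, FGP23]. The recursion defining the taxes in [FGP23] has the form of the Stein–Chen equation for the Poisson distribution [Ch75]. Our telescoping sum is a multilinear version of that equation.

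What we add is an explicit potential that uses no fractional solution and whose local minima satisfy every constraint.

### The Results

*(a) Let $0<\epsilon\le1$ be rational. If $m\ge\frac{3(1+\epsilon)}{\epsilon^2}\ln(4C)$ and $b_i\ge\frac{3(1+\epsilon)}{\epsilon^2}\ln(4Cs)$ for $i=1,\dots,s$, then local search finds a feasible schedule of length at most $\lceil(1+\epsilon)C\rceil$ in strongly polynomial time.*

The hypotheses of [SrSt95, Theorem 2.5] imply these, whether its logarithms are taken to base 2 or base $e$. The proof of (a) uses no outside result. The algorithm is a single loop and never computes $C$. For $\epsilon=1/C$ the length is at most $C+1$, and this is best possible unless $P=NP$:

*(b) For every fixed $C\ge3$ it is NP-complete to decide whether $C_{opt}=C$, even for 0–1 requirements and bounds as large as (a) demands for $\epsilon=1/C$.*

Section 2 proves (a), Section 3 proves (b), and Section 4 applies (a) to bin packing. We make no attempt to minimize the degree of the running time. In particular, we do not reprove the explicit time bound for bin packing or the parallel algorithms of [SrSt95].

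## 2 Local Search

**Theorem 2.1** *(Approximation Theorem) Let $0<\epsilon\le1$ be rational, and suppose that*
$$m\ge\frac{3(1+\epsilon)}{\epsilon^2}\ln(4C),\qquad b_i\ge\frac{3(1+\epsilon)}{\epsilon^2}\ln(4Cs)\quad(i=1,\dots,s).\tag{1}$$
*Then a feasible schedule of length at most $N:=\lceil(1+\epsilon)C\rceil$ can be found in strongly polynomial time.*

We assume (1) until the theorem is proved. Note that $N\le2C$. A constraint with $b_i\ge n$ can never be violated, so we delete it. From now on $i$ runs over the remaining indices in $\{0,\dots,s\}$.

### Fractional Solutions

As in [SrSt95], the extra time slots provide slack. It suffices to fill them uniformly. The resulting array is used only in the analysis.

**Lemma 2.2** *There is a fractional schedule $(y_{jz})$ of length $N$ with $\sum_jR_i(j)y_{jz}\le b_i/(1+\epsilon)$ for all $i$ and $z$.*

**Proof:** Take a fractional schedule $x$ of length $C$. Put $y_{jz}=Cx_{jz}/N$ for $z\le C$, and $y_{jz}=1/N$ for $C<z\le N$. Then $\sum_zy_{jz}=1$, and the start times are respected because $r_j\le C$. Summing the constraints on $x$ over $z$ gives $\sum_jR_i(j)\le Cb_i$. Hence every slot, old or new, has load at most $Cb_i/N\le b_i/(1+\epsilon)$. □

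### The Potential

Put
$$\delta=0.99\,\epsilon,\qquad \mu_i=\frac{b_i}{1+\delta},\qquad K_i=\lceil\delta\mu_i\rceil,\qquad h_i=\prod_{k=0}^{K_i-1}\frac{b_i-k}{\mu_i}.$$
For a set $S$ of tasks let
$$p_{ik}(S)=\sum_{\substack{(j_1,\dots,j_k)\in S^k\\ j_1,\dots,j_k\ \text{distinct}}}\frac{R_i(j_1)\cdots R_i(j_k)}{\mu_i^k},\qquad p_{i0}(S)=1 .$$
A task $j\notin S$ can occupy any of the $k$ positions of a tuple, so
$$p_{ik}(S\cup\{j\})=p_{ik}(S)+k\,\frac{R_i(j)}{\mu_i}\,p_{i,k-1}(S).\tag{2}$$
The *potential* of a schedule is
$$\Phi(\sigma)=\sum_{i,z}\frac1{h_i}\sum_{k=1}^{K_i}\frac{p_{ik}(S_z)}{k}.$$
Empty slots contribute nothing, so $\Phi$ does not depend on $C$ or $N$.

**Lemma 2.3**

*(i) If $\sum_{j\in S}R_i(j)>b_i$, then $p_{iK_i}(S)\ge h_i$.*

*(ii) $N\sum_i1/h_i\le1$. In particular, every $h_i\ge1$.*

**Proof:** (i) Let $0\le k<K_i$, so that $k<b_i$. The tasks of $S$ outside a given $k$-tuple have total requirement at least $b_i-k$. Extending each tuple by one task therefore gives $p_{i,k+1}(S)\ge p_{ik}(S)(b_i-k)/\mu_i$. Iterate from $p_{i0}(S)=1$.

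(ii) The factors of $h_i$ are $1+u_k$ with $u_k=\delta-k/\mu_i\in(0,1]$. The $u_k$ form a positive arithmetic progression starting at $\delta$, so their sum is at least $K_i\delta/2\ge\delta^2\mu_i/2$. Since $1+u\ge2^u$ on $[0,1]$, and $2^{0.49}>e^{1/3}$,
$$h_i\ \ge\ 2^{\delta^2\mu_i/2}\ \ge\ 2^{0.49\,\epsilon^2b_i/(1+\epsilon)}\ \ge\ \exp\Big(\frac{\epsilon^2b_i}{3(1+\epsilon)}\Big).$$
By (1), this is at least $4C$ for $i=0$ and at least $4Cs$ for $i\ge1$. So $\sum_i1/h_i\le1/(2C)\le1/N$. □

A *move* $(j,z)$, where $z\ge r_j$, resets $\sigma(j)$ to $z$. Call it *good* if it lowers $\Phi$ by at least $\frac{\epsilon}{200n}\Phi(\sigma)$.

**Lemma 2.4** *(Descent Lemma) Every infeasible schedule of length at most $N$ has a good move $(j,z)$ with $z\le N$.*

**Proof:** Throughout, $z$ runs over $1,\dots,N$. Perform a move $(j,z)$ in two steps: take $j$ out of its slot, then put it into slot $z$. We allow $z=\sigma(j)$.

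The first step lowers $\Phi$ by an amount $A_j$ that does not depend on $z$. A $k$-tuple is destroyed by the removal of any one of its $k$ members, and this cancels the factor $1/k$ in $\Phi$. Thus
$$\sum_jA_j=\sum_{i,z}\frac1{h_i}\sum_{k=1}^{K_i}p_{ik}(S_z).$$
By (2), and since $p_{ik}(S_z\setminus\{j\})\le p_{ik}(S_z)$, the second step raises $\Phi$ by at most
$$B_{jz}=\sum_i\frac{R_i(j)}{\mu_i}\cdot\frac1{h_i}\sum_{k=0}^{K_i-1}p_{ik}(S_z).$$

Now weight the move $(j,z)$ by $y_{jz}$. Lemma 2.2 gives $\sum_jy_{jz}R_i(j)/\mu_i\le\theta$, where $\theta:=\frac{1+\delta}{1+\epsilon}$. Hence
$$\begin{aligned}\sum_{j,z}y_{jz}(A_j-B_{jz})&\ \ge\ \sum_{i,z}\frac1{h_i}\Big(\sum_{k=1}^{K_i}p_{ik}(S_z)-\theta\sum_{k=0}^{K_i-1}p_{ik}(S_z)\Big)\\ &\ =\ (1-\theta)\sum_{i,z}\frac1{h_i}\sum_{k=1}^{K_i}p_{ik}(S_z)\ +\ \theta\sum_{i,z}\frac{p_{iK_i}(S_z)-1}{h_i}.\end{aligned}\tag{3}$$
The first term in the last line is at least $(1-\theta)\Phi(\sigma)\ge\frac{\epsilon}{200}\Phi(\sigma)$. The second term is nonnegative. Indeed, some constraint is violated, so Lemma 2.3 gives
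$$\sum_{i,z}\frac{p_{iK_i}(S_z)}{h_i}\ \ge\ 1\ \ge\ \sum_{i,z}\frac1{h_i}.$$
The weights $y_{jz}$ sum to $n$ and vanish for $z<r_j$. So some move has $A_j-B_{jz}\ge\frac{\epsilon}{200n}\Phi(\sigma)$, and this move is good. □

### The Algorithm

**Algorithm** *DESCENT*

1. Set $\sigma(j)=r_j$ for all $j$, and set $H=r_{\max}$.
2. While $\sigma$ is infeasible: make a good move $(j,z)$ with $z\le H$ if there is one, and otherwise increase $H$ by 1.

**Proof of Theorem 2.1:** We first remove two trivial cases. If no constraint survived the deletion, the start times themselves form an optimal schedule. If $r_{\max}\ge n/\epsilon$, the feasible schedule $\sigma(j)=r_{\max}+j$ has length at most $(1+\epsilon)C$. In all other cases (1) gives $\epsilon^{-2}<n$, and $N\le2(r_{\max}+n)\le4n/\epsilon$. Run *DESCENT*.

The length of $\sigma$ is always at most $H$. Initially $H\le N$, and by Lemma 2.4 the value $H=N$ is never increased. So the output is feasible and has length at most $N$.

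To count the moves, note that $K_i\le n$, $\mu_i\ge1$ and $h_i\ge1$. At most $n$ slots are nonempty and $p_{ik}(S)\le n^k$, so initially $\Phi\le(s+1)n^{n+2}$. As long as $\sigma$ is infeasible, Lemma 2.3(i) gives $\Phi\ge1/n$. Each move multiplies $\Phi$ by at most $1-\frac{\epsilon}{200n}$. Hence there are at most
$$1+200\,n\,\epsilon^{-1}\ln\big((s+1)n^{n+3}\big)$$
moves, and at most $N$ further iterations in which $H$ increases.

An iteration tests at most $nN$ moves. For each of them, recursion (2) evaluates $\Phi$ from the input in $O(sn^2)$ arithmetic operations, on rationals of polynomial size. Since $\epsilon^{-1}<\sqrt n$, the total number of operations is polynomial in $n$ and $s$ alone. □

The choice $\epsilon=1$ gives length at most $2C$ whenever $m\ge6\ln(4C)$ and all $b_i\ge6\ln(4Cs)$. The choice $\epsilon=1/C$ gives the following.

**Corollary 2.5** *If $m\ge3C(C+1)\ln(4C)$ and $b_i\ge3C(C+1)\ln(4Cs)$ for $i=1,\dots,s$, then a feasible schedule of length at most $C+1$ can be found in strongly polynomial time.*

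**Proof:** If $C>n$, all bounds exceed $n$ and the start times form an optimal schedule. Otherwise try $\epsilon=1,\frac12,\dots,\frac1n$, cut off each run at the time bound just proved, and keep the shortest feasible output. Theorem 2.1 applies to the run with $\epsilon=1/C$. □

**Remark 2.6** The bounds $b_i$ need not be integers. Requirements larger than 1 are therefore handled by dividing each resource constraint by its largest requirement, provided the scaled bounds satisfy (1).

## 3 Non-Approximability

The next theorem implies [SrSt95, Theorem 3.4], and it needs only 0–1 requirements. We use the usual encoding of graph colouring with one resource per edge (compare [ChKh04]). Identical filler tasks absorb the large bounds.

**Theorem 3.1** *Fix $C\ge3$. Deciding whether a feasible schedule of length $C$ exists is NP-complete, even under all of the following restrictions:*

- *all $r_j=1$ and all $R_i(j)\in\{0,1\}$;*
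- *$m$ and all $b_i$ are at least $3C(C+1)\lceil\log_2(4C(s+1))\rceil$;*
- *an optimal fractional schedule, of length $C$, and a feasible schedule of length $C+1$ are given.*

**Proof:** Membership in NP is clear. For each fixed $C\ge3$ it is NP-complete to decide whether a graph $G=(V,E)$ has a proper vertex colouring with $C$ colours [GaJo79].

Given $G$, put $s=|E|+1$ and $b=3C(C+1)\lceil\log_2(4C(s+1))\rceil$. Create one task for each vertex and $Cb$ filler tasks, and let $m$ be the total number of tasks. One resource has bound $b$, and exactly the fillers need a unit of it. Each edge has a resource with bound $b+1$, and exactly the fillers and the two ends of the edge need a unit of it.

The array $x_{jz}=1/C$ is a fractional schedule of length $C$, and the first resource rules out a shorter one. For a feasible schedule of length $C+1$, place $b$ fillers at each time $1,\dots,C$ and all vertices at time $C+1$.

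In a schedule of length $C$, the first resource forces exactly $b$ fillers into every slot. This leaves one unit of each edge resource per slot. So the vertices can be added if and only if $G$ is $C$-colourable. □

## 4 Multidimensional Bin Packing

Here $n$ rational vectors in $[0,1]^d$ are packed into bins of capacity $l$ in every coordinate. Let $L_{opt}$ be the least possible number of bins.

**Corollary 4.1** *If $0<\epsilon\le1$ is rational and $l\ge\frac{3(1+\epsilon)}{\epsilon^2}\ln(4nd)$, then a packing into at most $\lceil(1+\epsilon)L_{opt}\rceil$ bins can be found in strongly polynomial time.*

**Proof:** Regard bins as time slots, with $s=d$, $b_i=l$, $r_j=1$ and $m=n+\lceil l\rceil$. Then $C\le L_{opt}\le n$, so (1) holds and Theorem 2.1 applies. □

## Conclusion

- Under the bounds (1), moves of single tasks achieve the guarantee that was previously obtained by linear programming and derandomized rounding.
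- The weights $1/k$ in the potential make the sum (3) telescope. The small gap between $\delta$ and $\epsilon$ makes the descent geometric.
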